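\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Analysis of Truncated Covariance Estimators\\ for Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ke, Minsker, Ren, Sun and Zhou showed that a spectrum-wise truncated sample covariance matrix satisfies an exponential deviation bound in the spectral norm as soon as fourth moments exist. We give a short, self-contained proof of this theorem with the same assumptions and constants. It uses neither Lieb's concavity theorem nor the general Golden--Thompson inequality. Because every summand has rank one, the noncommutative step reduces to comparing two matrices with nonnegative entries. The argument also covers element-wise truncation. With a few more lines, it lowers the constant from $2$ to $e-1$ and replaces the dimension by an effective rank.
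\end{abstract}

\noindent
{\bf Keywords}: Covariance matrix, heavy tails, nonnegative matrices, rank-one perturbation, truncation, $U$-statistics.

\section{Introduction}

When data have only a few finite moments, a single large observation can dominate the sample covariance matrix. \citet{Ke} address this by writing the sample covariance as an average over pairs of observations and truncating each term, either in its entries or in its spectrum. The resulting errors grow like $\sqrt{\log(d/\delta)}$ in the dimension $d$ and the failure probability $\delta$, apart from a fourth-moment scale. Their results on bandable, low-rank and sparse precision matrices are built on these two bounds.

Our main object is the spectrum-wise bound in Section~3.2 of their paper, restated below as Theorem~\ref{thm:spec}. The element-wise bound is its scalar counterpart. The difficulty in the matrix case is that the exponential of a sum does not factor, and the original proof overcomes this with the concavity theorem of \citet{Lieb}. We replace that theorem by an evident fact: if a matrix has nonnegative entries and some of them are increased, then no entry of its exponential decreases. Beyond calculus, the only results we take for granted are the spectral theorem and the inequalities of Jensen and Markov.

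Section~\ref{sec:example} illustrates the idea in dimension two. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} comments on their scope. Complete proofs are in the supplementary material at the end.

\subsection{Overview of earlier proofs}

The proof of \citet{Ke} has three components: a scalar inequality of the type introduced by \citet{Catoni}, the permutation average of \citet{Hoeffding}, and a bound on the expected trace exponential that follows Lemma~3.1 of \citet{Minsker}. The first two take a few lines each, and we keep them. The third uses matrix logarithms, monotonicity of the trace exponential in the semidefinite order, and Lieb's theorem, in the manner of \citet{Tropp12}. We need none of these.

Other routes are available. One can separate the bias and quote the matrix Bernstein inequality, but this moves the difficulty into the citation; the recent account of \citet{Tropp26}, for instance, derives that inequality from Lieb's theorem. The methods of \citet{AW} and \citet{Oliveira} rest instead on the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for arbitrary symmetric matrices. Its usual elementary proof, sketched in Section~5 of \citet{Oliveira}, needs a trace inequality for dyadic powers of matrix products and the Lie--Trotter formula. Exchangeable pairs \citep{Mackey} and symmetrization \citep{Tropp16} avoid both theorems, but they produce a random variance term that must be controlled by a second argument.

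We arrange the proof so that only the rank-one case of Golden--Thompson is needed, and we prove that case in one paragraph. Centering destroys the rank-one structure, so we handle it separately with the classical tangent-line inequality of Klein and Peierls, whose short proof is included.

Several ingredients have close precedents. Our change of basis is the one \citet{Kats} used for the rank-one case of the Bessis--Moussa--Villani conjecture. \citet[Theorem~3.2]{CL} proved a monotone refinement of Golden--Thompson when one matrix is diagonal and the other has nonnegative off-diagonal entries, which is the situation this basis produces. Our compensated partial sums are modeled on Lemma~2 of \citet{Oliveira}. Thus the two trace inequalities below are known. The contribution is the direct argument for the rank-one inequality, and the observation that these two elementary facts yield the whole theorem.

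\subsection{Notation}

All matrices are real. We write $\|A\|_2$ for the spectral norm, $\|A\|_{\max}$ for the largest absolute entry, and $A\preceq B$ when $B-A$ is positive semidefinite. The effective rank of a nonzero $A\succeq0$ is ${\rm r}(A)=\tr A/\|A\|_2$. A scalar function acts on a symmetric matrix through its eigenvalues. For $\tau>0$, truncation at level $\tau$ is the odd function
\[
\psi_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau).
\]
Throughout, $X_1,\dots,X_n$ are i.i.d.\ vectors in $\R^d$ with finite fourth moments and covariance matrix $\Sigma=(\sigma_{k\ell})$. We assume $n\ge2$ and put $N=\binom n2$ and $m=\lfloor n/2\rfloor$.

\section{Motivating example: two ways of ordering matrices}
\label{sec:example}

Let $P$ be a rank-one orthogonal projection and let $s>0$. We would like to bound $e^{A+sP}$ by $e^{A+sI}=e^se^A$, in which the perturbation factors out. Although $A+sP\preceq A+sI$, the exponentials need not be ordered in this sense. For example,
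\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
P=\begin{pmatrix}1&0\\0&0\end{pmatrix}
\quad\text{give}\quad
e^{A+sI}-e^{A+sP}=\frac s2\begin{pmatrix}e^{-1}&\sinh1\\ \sinh1&e\end{pmatrix}+O(s^2).
\]
The leading matrix is indefinite because $\sinh 1>1$. Its entries, however, are all positive, and the power series explains why: $A+sP$ has nonnegative entries, each at most the corresponding entry of $A+sI$. We will see that a change of basis and a shift of the diagonal put every symmetric $A$ in this position, and that comparing the $(1,1)$ entries is enough.

\section{Deviation bounds for truncated estimators}
\label{sec:main}

Theorems~\ref{thm:elem} and \ref{thm:spec} are those of \citet{Ke}. Since truncation levels are positive, the scales $v_{k\ell}$ and $v$ below are taken to be positive. If one of them vanishes, the corresponding estimator and its target are both zero almost surely.

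\subsection{Element-wise truncation}

Let $h_{k\ell}(x,y)=(x_k-y_k)(x_\ell-y_\ell)/2$, and define $V=(v_{k\ell})$ by $v_{k\ell}^2=\E\{h_{k\ell}(X_1,X_2)^2\}$. The element-wise estimator $\widehat\Sigma_1$ has entries $N^{-1}\sum_{i<j}\psi_{\tau_{k\ell}}(h_{k\ell}(X_i,X_j))$.

\begin{theorem}\label{thm:elem}
Let $0<\delta<1$ and $\tau_{k\ell}=v_{k\ell}\sqrt{m/(2\log d+\log\delta^{-1})}$. Then
\[
\PP\Bigg(\|\widehat\Sigma_1-\Sigma\|_{\max}\ge 2\|V\|_{\max}\sqrt{\frac{2\log d+\log\delta^{-1}}{m}}\Bigg)\le2\delta .
\]
\end{theorem}

\subsection{Spectrum-wise truncation}

Let $h_0(x,y)=(x-y)(x-y)^\T/2$, $Q_0=\E\{h_0(X_1,X_2)^2\}$ and $v^2=\|Q_0\|_2$. The spectrum-wise estimator is
\[
\widehat\Sigma_2=\frac1N\sum_{i<j}\psi_\tau\big(h_0(X_i,X_j)\big).
\]

\begin{theorem}\label{thm:spec}
Let $0<\delta<1$ and $\tau=v\sqrt{m/\{\log(2d)+\log\delta^{-1}\}}$. Then, with probability at least $1-\delta$,
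\[
\|\widehat\Sigma_2-\Sigma\|_2\le2v\sqrt{\frac{\log(2d)+\log\delta^{-1}}{m}} .
\]
\end{theorem}

\subsection{A rank-one viewpoint}

The kernel $h_0$ has rank at most one, and so does each $h_{k\ell}$ when regarded as a $1\times1$ matrix. The next lemma contains all the matrix analysis that such kernels require.

\begin{lemma}\label{lem:trace}
Let $A$ and $B$ be symmetric $d\times d$ matrices.
\begin{enumerate}
\item[(i)] If $B$ has rank at most one, then $\tr e^{A+B}\le\tr(e^Ae^B)$.
\item[(ii)] For $B$ of any rank, $\tr\{e^A(I+B)\}\le\tr e^{A+B}$.
\end{enumerate}
\end{lemma}

Part~(i) takes one random summand out of the exponent so that it can be averaged, and part~(ii) puts the result back. Doing this $m$ times leads to the following bound, which contains both theorems.

\begin{proposition}\label{prop:U}
Let $h(x,y)=h(y,x)$ be a measurable kernel whose values are symmetric $p\times p$ matrices of rank at most one, with $\E\|h(X_1,X_2)\|_2^2<\infty$. For $\tau>0$, put
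\[
M=\E h(X_1,X_2),\qquad Q=\E\{h(X_1,X_2)^2\},\qquad U=\frac1N\sum_{i<j}\psi_\tau\big(h(X_i,X_j)\big).
\]
Then, for every $t>0$,
\[
\PP\bigg(\|U-M\|_2\ge\frac{\|Q\|_2}{\tau}+\frac{\tau t}{m}\bigg)\le2pe^{-t}.
\]
\end{proposition}

The same proof gives a sharper form of Theorem~\ref{thm:spec}; note that $e-1<2$ and ${\rm r}(Q_0)\le d$.

\begin{corollary}\label{cor:sharp}
For $t>0$ and $\tau=v\sqrt{m/t}$,
\[
\PP\Big(\|\widehat\Sigma_2-\Sigma\|_2\ge(e-1)\,v\sqrt{t/m}\Big)\le2\,{\rm r}(Q_0)\,e^{-t}.
\]
\end{corollary}

For independent summands, an effective-rank bound of this kind is Theorem~3.2 of \citet{Minsker}. To obtain the prefactor $2\,{\rm r}(Q_0)$ we use the hyperbolic cosine argument of \citet{MR}.

\section{Discussion}
\label{sec:disc}

The rank assumption is used only in Lemma~\ref{lem:trace}(i). If the general Golden--Thompson inequality is quoted in its place, the proof of Proposition~\ref{prop:U} applies without change to kernels of any rank. Our entry-wise argument does not reach that generality, because a basis with the required sign pattern need not exist. In particular, it does not cover the spectrum-wise $M$-estimator considered by \citet{Ke}, whose residuals are not of rank one. For Theorem~\ref{thm:elem} the lemma is trivial, and our proof reduces to the original scalar argument.

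\newpage
\section*{Supplementary Material}
\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:trace}}

(i) Write $B=bP$, where $b\in\R$ and $P=uu^\T$ for a unit vector $u$. Choose an orthonormal basis $w_2,\dots,w_d$ of $u^\perp$ that diagonalizes the quadratic form of $A$ on $u^\perp$, with signs such that $u^\T Aw_k\ge0$. In the basis $u,w_2,\dots,w_d$ we have $P=\diag(1,0,\dots,0)$, and the off-diagonal entries of $A$ are nonnegative. Adding $cI$ to $A$ multiplies both sides of (i) by $e^c$, so we may also assume that the diagonal entries of $A$ are at least $|b|$.

Since $e^{sP}=I+(e^s-1)P$, the derivative of $\tr(e^Ae^{sP})$ in $s$ is $(e^{A+sI})_{11}$. By the power series and cyclicity of the trace, the derivative of $\tr e^{A+sP}$ is $\tr(Pe^{A+sP})=(e^{A+sP})_{11}$. Hence
\[
\tr(e^Ae^{B})-\tr e^{A+B}=\int_0^b\big(e^{A+sI}-e^{A+sP}\big)_{11}\,ds .
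\]
For $|s|\le|b|$, both $A+sI$ and $A+sP$ have nonnegative entries, and they differ by $s\diag(0,1,\dots,1)$. Comparing their exponential series term by term, the integrand is nonnegative for $s\ge0$ and nonpositive for $s\le0$. The integral is therefore nonnegative for either sign of $b$.

\medskip\noindent
(ii) For a symmetric $C$ and a unit vector $w$, expanding $w$ in eigenvectors of $C$ and applying Jensen's inequality gives $w^\T e^Cw\ge e^{w^\T Cw}$. In an orthonormal basis where $A=\diag(a_1,\dots,a_d)$, it follows that
\[
(e^{A+B})_{kk}\ge e^{a_k+B_{kk}}\ge e^{a_k}(1+B_{kk}).
\]
Sum over $k$. \qed

\subsection{Proof of Proposition~\ref{prop:U}}

Replacing $h$ by $h/\tau$, we may assume $\tau=1$. For all real $x$,
\begin{equation}\label{eq:scalar}
e^{\psi_1(x)}\le1+x+x^2 .
\end{equation}
On $[-1,1]$ this holds because $\sum_{k\ge2}1/k!\le1$. Beyond either endpoint, the left side is constant and the right side grows with $|x|$.

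The matrices $Z_j=\psi_1(h(X_{2j-1},X_{2j}))$, $1\le j\le m$, are independent, bounded and of rank at most one. Put $B=M+Q$. Applying \eqref{eq:scalar} to eigenvalues and taking expectations gives $\E e^{Z_j}\preceq I+B$. So for every fixed symmetric $C$,
\begin{equation}\label{eq:step}
\E\tr e^{C-B+Z_j}\le\tr\big(e^{C-B}\,\E e^{Z_j}\big)\le\tr\big\{e^{C-B}(I+B)\big\}\le\tr e^C .
\end{equation}
The three steps use Lemma~\ref{lem:trace}(i), $e^{C-B}\succeq0$ and Lemma~\ref{lem:trace}(ii), respectively.

Let $S=\sum_{j\le m}(Z_j-M)$ and $C_j=mQ+\sum_{i\le j}(Z_i-B)$, so that $C_0=mQ$ and $C_m=S$. As $Z_j$ is independent of $C_{j-1}$, \eqref{eq:step} gives $\E\tr e^{C_j}\le\E\tr e^{C_{j-1}}$. The same reasoning applies to $-h$, which changes the sign of $S$ and preserves $Q$. Thus
\begin{equation}\label{eq:mgf}
\E\tr e^{\pm S}\le\tr e^{mQ}.
\end{equation}

Finally, recompute $S$ for each of the $n!$ orderings of the sample. Each version has the law of $S$, and their average is $m(U-M)$ because every pair occurs equally often. By convexity of $A\mapsto e^{\|A\|_2}$ and \eqref{eq:mgf},
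\begin{equation}\label{eq:final}
\E e^{m\|U-M\|_2}\le\E e^{\|S\|_2}\le\E\tr e^{S}+\E\tr e^{-S}\le2p\,e^{m\|Q\|_2}.
\end{equation}
Markov's inequality at the level $e^{m\|Q\|_2+t}$ finishes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:elem} and \ref{thm:spec}}

When $\tau=\sqrt{m\|Q\|_2/t}$, the threshold in Proposition~\ref{prop:U} equals $2\sqrt{\|Q\|_2\,t/m}$.

For Theorem~\ref{thm:elem}, take $h=h_{k\ell}$, $p=1$ and $t=\log(d^2/\delta)$. Then $M=\sigma_{k\ell}$ and $Q=v_{k\ell}^2$, and the failure probability is at most $2\delta/d^2$. Sum over the $d^2$ entries.

For Theorem~\ref{thm:spec}, take $h=h_0$, $p=d$ and $t=\log(2d/\delta)$. Then $M=\Sigma$ and $\|Q\|_2=v^2$, and the failure probability is at most $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

We make two changes in the proof of Proposition~\ref{prop:U}, applied to $h=h_0/\tau$. First, let $\kappa=\sum_{k\ge2}1/k!=e-2$. Since $\kappa>1/2$, the argument for \eqref{eq:scalar} also gives $e^{\psi_1(x)}\le1+x+\kappa x^2$. Hence \eqref{eq:mgf} holds with $\kappa Q$ in place of $Q$.

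Second, put $r={\rm r}(Q)={\rm r}(Q_0)\ge1$ and note that $m\|Q\|_2=t$. The matrix $\cosh S-I$ is positive semidefinite with largest eigenvalue $\cosh\|S\|_2-1$, and $(e^x-1)/x$ increases for $x>0$. Therefore
\[
\tfrac12\,\E e^{\|S\|_2}\le1+\E\tr(\cosh S-I)\le1+\tr(e^{\kappa mQ}-I)\le1+r(e^{\kappa t}-1)\le re^{\kappa t}.
\]
The first inequality in \eqref{eq:final} and Markov's inequality now give
\[
\PP\big\{m\|\widehat\Sigma_2-\Sigma\|_2/\tau\ge(1+\kappa)t\big\}\le2re^{-t},
\]
which is the claim. \qed

\end{document}
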